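# ONE COORDINATE PER STEP: A SHORT PROOF OF THE ENDPOINT–PATH SEPARATION FOR LORA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rank-one adapter uses one input direction at a time, yet its checkpoints can jointly use all of them. Anonymous (2026) proved that gradient descent can produce rank-one LoRA checkpoints spanning all $d-1$ directions outside initialization, even when the initial direction suffices to fit the target. Their proof combines matrix polynomials, a Vandermonde argument, and an asymptotic induction. We give a shorter proof that needs none of these. With a bidiagonal design matrix, modeled on Nesterov's chain quadratic, each gradient step after the first reaches exactly one new coordinate. The stacked checkpoints therefore form a triangular matrix with nonzero diagonal. This proves the full theorem, and does so for all but finitely many step sizes. The same induction recovers the original corollary for arbitrary feature spectra and extends the separation to AdamW at small step sizes.

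## 1 INTRODUCTION

Low-rank adaptation (LoRA) trains a correction $BA$ to a frozen weight matrix (Hu et al., 2022). The width of the factors limits the rank of each checkpoint, but the row space of $A$ can move. A subspace that serves every checkpoint may thus be much larger than the adapter rank.

Anonymous (2026) showed that gradient descent can make this gap as large as possible. In their main result (their Theorem 1), $d-1$ consecutive rank-one checkpoints are linearly independent after the initial direction is removed, although that direction alone can fit the data. The statement is elementary, but its proof takes several stages. We ask: *is there an instance in which the independence can be read directly from the iterates?*

The original instance has diagonal features and an initial vector with no zero entries. Every coordinate is in use from the start, so independence must be established through an auxiliary family of polynomials. We instead start from a single coordinate and couple only neighboring features. Nonzero entries then spread along the chain one position at a time, and the pattern of zeros determines the rank.

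The paper has three results:

- We prove the separation with the original dimensions, checkpoints, and target class, using one evaluation at step size zero and one induction on coordinates (Section 3.2).
- We recover the original formula for the path dimension under arbitrary positive definite features, which includes the original diagonal instances (Section 3.2).
- We extend the separation to momentum, weight decay, and coordinatewise scaling, including AdamW (Section 4).

## 2 Related Work

**Dimension of training paths.** The separation theorem and its spectral corollary are due to Anonymous (2026), whose Appendix B.5 contains the only earlier proof we know. We keep their aligned target, their recurrence, and their nonvanishing conditions on the scalar factor. Yi & You (2026) count the directions in which the endpoint of gradient descent on a linear network can move as the training examples vary. That count concerns a family of runs, whereas the separation concerns the checkpoints of one run.

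**Chain constructions in optimization.** The idea behind our instance is classical. Nesterov (2004, Section 2.1.2) uses a tridiagonal quadratic on which a first-order method discovers at most one coordinate per iteration. Carmon et al. (2020, Section 3.1) formalize this as a *zero-chain* and apply it to all *zero-respecting* methods. Arjevani et al. (2023) measure progress by the index of the last nonzero coordinate. These works bound progress from above to show that optimization is slow. We use the same device for bilinear factor dynamics and show that progress is exactly one coordinate per step, which gives a lower bound on rank.

**Krylov spaces and tridiagonal form.** Orthogonalizing $v,\mathcal Hv,\mathcal H^2v,\dots$ puts a symmetric matrix $\mathcal H$ in tridiagonal form on their span (Lanczos, 1950). Under this correspondence, our coordinate induction is the counterpart of the degree count of Anonymous (2026). The saving comes from choosing the instance in tridiagonal form at the outset, so that no basis has to be constructed or proved independent. None of the works in this section is used as a step in our proofs.

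## 3 A Triangular Path of Rank-One Checkpoints

We work in the scalar-output, rank-one model of Anonymous (2026). The factors are $A=a^\top$ with $a\in\mathbb R^d$, and $B=b\in\mathbb R$. Given features $X\in\mathbb R^{n\times d}$, a unit vector $v$, and $\delta>0$, the loss and initialization are

$$\mathcal L(a,b)=\frac1{2n}\|bXa-Y\|_2^2,\qquad Y=\delta Xv,\qquad (a_0,b_0)=(v,0). \tag{1}$$

Put $\mathcal H=X^\top X/n$ and $g_t=\mathcal H(\delta v-b_ta_t)$. Simultaneous gradient descent with common step size $\eta$ is

$$a_{t+1}=a_t+\eta\, b_t g_t,\qquad b_{t+1}=b_t+\eta\, a_t^\top g_t. \tag{2}$$

### 3.1 Hidden Maps and Last Entries

Let $q=d-1$, and let the columns of $N\in\mathbb R^{d\times q}$ be an orthonormal basis of $v^\perp$. The *hidden input map* $M_t=b_ta_t^\top N$ is the part of checkpoint $t$ outside the initial direction. A different choice of $N$ multiplies every $M_t$ by the same orthogonal matrix and changes no rank. When $v=e_1$ we take $N=[e_2,\dots,e_d]$, so $M_t$ is the row $b_ta_t^\top$ with its first entry deleted.

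The proof follows a single integer attached to each vector.

**Definition 1** (Last entry)**.** *A vector* ends at $k$ *if its $k$th entry is nonzero and all later entries are zero.*

### 3.2 Each Step Reaches One New Coordinate

The following statement is Theorem 1 of Anonymous (2026), with an explicit instance and a larger set of step sizes.

**Theorem 1** (Rank-one endpoint–path separation)**.** *For $q\ge1$, set $d=n=q+1$, $v=e_1$, and $\delta=1$. Let $X$ have columns*

$$e_1,\quad e_1+e_2,\quad e_2+e_3,\quad\dots,\quad e_{d-1}+e_d.$$

*The target $Y=\delta Xv$ can be fitted exactly with $A$ frozen at $A_0=v^\top$. For all but finitely many $\eta>0$, and hence for all sufficiently small $\eta>0$, the iterates (2) satisfy*

$$\operatorname{rank}\begin{bmatrix}M_2\\ \vdots\\ M_{q+1}\end{bmatrix}=q=d-1,\qquad \operatorname{rank}(M_t)=1\quad(2\le t\le q+1). \tag{3}$$

*Proof.* The pair $(a,b)=(e_1,1)$ has zero loss. Only neighboring columns of $X$ overlap, so $\mathcal H$ is tridiagonal, with $\mathcal H_{11}=\mathcal H_{k+1,k}=1/n$. Therefore

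$$x\text{ ends at }k<d\quad\Longrightarrow\quad \mathcal Hx\text{ ends at }k+1. \tag{4}$$

The iterates are polynomials in $\eta$, and at $\eta=0$ they stay at $(e_1,0)$. For $t\ge1$, the polynomial $b_t/\eta=\sum_{j=0}^{t-1}a_j^\top g_j$ thus has constant term $t/n\ne0$. Also $b_1=\eta/n$. Hence, for all but finitely many $\eta>0$,

$$b_1\ne1\qquad\text{and}\qquad b_1,\dots,b_d\ne0.$$

For such $\eta$, we claim that $a_t$ ends at $t$ for $1\le t\le d$. Since $b_0=0$, we have $a_1=e_1$. If $a_t$ ends at $t<d$, then so does $e_1-b_ta_t$, because $b_1\ne1$ when $t=1$ and $b_t\neq0$ when $t>1$. By (4), $g_t$ ends at $t+1$, and so does $a_{t+1}=a_t+\eta b_tg_t$.

Thus $M_t$ ends at $t-1$ for $2\le t\le d$. Each $M_t$ is a nonzero row, and their stack is a $q\times q$ lower triangular matrix with nonzero diagonal. □

Appendix A.1 gives the diagonal entries and a rational three-dimensional example. Some step size must be excluded in every instance of (1) with $Y\neq0$: at $\eta=1/(v^\top\mathcal Hv)$, the first step lands on the solution $(v,\delta)$ and the run stays there.

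One instance suffices for the theorem. The same induction also yields Corollary 1 of Anonymous (2026), which treats general features.

**Corollary 1** (Arbitrary feature spectra)**.** *In model (1), let $\mathcal H\succ0$ have spectral projectors $P_\lambda$, and let $s$ be the number of distinct eigenvalues with $P_\lambda v\ne0$. For every step size, the rows $M_t$ span a space of dimension at most $s-1$. For all but finitely many $\eta>0$, the rows $M_2,\dots,M_s$ attain this dimension.*

The iterates stay in an $s$-dimensional space with basis $v,\mathcal Hv,\dots,\mathcal H^{s-1}v$, and (4) holds in that basis. Appendix A.2 gives the proof.

### 3.3 What the Chain Removes

Table 1 lists the stages of the original proof and what replaces each one. The proof of Theorem 1 relies on two outside facts: a nonzero polynomial has finitely many roots, and a triangular matrix with nonzero diagonal is invertible.

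Table 1: The two proofs of the separation theorem.

| Anonymous (2026, Appendix B.5) | Section 3.2 |
|---|---|
| Write $a_t=p_t(\mathcal H)v$ and derive a recurrence for $p_t$ | Not needed |
| Track the degree and leading coefficient of $p_t-1$ | Track the last nonzero entry of $a_t$ |
| Prove the vectors $N^\top\mathcal H^jv$ independent using distinct eigenvalues | Not needed |
| Transfer independence to the iterates by a change of basis | Not needed |
| Expand $a_t$ and $b_t$ to order $O(\eta^2)$ by a joint induction | Evaluate at $\eta=0$ |

## 4 From Gradient Descent to Coordinatewise Optimizers

The original theorem concerns gradient descent, while the accompanying experiments use AdamW. The degree count on diagonal features does not cover AdamW, because rescaling individual coordinates does not in general preserve the spaces $\operatorname{span}\{v,\dots,\mathcal H^kv\}$. Such a rescaling does preserve the position of the last nonzero entry.

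Write $\theta_t=(a_t,b_t)$ and consider

$$\theta_{t+1}=(1-\eta\omega)\theta_t-\eta D_t\sum_{j=0}^{t}\beta^{t-j}\nabla\mathcal L(\theta_j), \tag{5}$$

where $\omega\ge0$ and $0\le\beta<1$ are fixed and $0^0=1$. Each $D_t$ is a diagonal matrix with positive diagonal entries, given by a continuous function of $\theta_0,\dots,\theta_t$ that does not depend on $\eta$. Full-batch Adam (Kingma & Ba, 2015) and AdamW (Loshchilov & Hutter, 2019) with zero initial moments have this form, with

$$D_t=\frac{1-\beta}{1-\beta^{t+1}}\operatorname{diag}\big(\sqrt{u_t}+\epsilon\big)^{-1}.$$

Here $u_t$ is the bias-corrected moving average of the squared gradient entries, and $\epsilon>0$.

**Proposition 1** (Separation under coordinatewise scaling)**.** *On the instance of Theorem 1, every method of the form (5) satisfies (3) for all sufficiently small $\eta>0$.*

Momentum and weight decay act only on coordinates already reached, so they cannot cancel the new entry. Continuity in $\eta$ replaces polynomial dependence. Appendix A.3 gives the proof.

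## 5 Discussion and Conclusion

Training on a chain of features reaches one new coordinate per step, and this alone gives the endpoint–path separation. As in the original construction, $X$ is invertible, so every exact fit has $ba=e_1$ and zero hidden map. The path uses $d-1$ directions that no solution needs.

Like the original theorem, ours concerns exact rank. At small step sizes the diagonal entries of the stack decay quickly (Appendix A.1), so we make no claim that the effective dimension at a fixed tolerance is large. The excluded step sizes may depend on $q$. The minimax measurement theorem of Anonymous (2026) is a separate result, which we neither use nor reprove.

### AI USE STATEMENT

An AI system produced the proofs and text. The arguments have not been checked by a proof assistant or by numerical software.

### REPRODUCIBILITY STATEMENT

Section 3.2 contains the entire proof of Theorem 1. The appendix proves the supplementary statements, on which the theorem does not depend.

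## A Explicit Entries and Proofs of the Extensions

We first compute the diagonal of the triangular stack, then apply the induction of Section 3.2 to general features and to the optimizers (5).

### A.1 The Diagonal of the Stack

In Theorem 1, put $h=\eta/n$ and let $c_t$ be the $t$th entry of $a_t$. Reading off the newest coordinate in (2) gives $c_2=h^2(1-h)$ and $c_{t+1}=-hb_t^2c_t$ for $2\le t<d$. The diagonal entry in row $M_t$ is therefore

$$b_tc_t=(-h)^t(1-h)\,b_t\prod_{j=2}^{t-1}b_j^2. \tag{6}$$

Since $b_j=jh+O(h^2)$, this entry has order $h^{3(t-1)}$ as $h\to0$.

**An example in dimension three.** Take $d=3$ and $\eta=3/2$, so that $h=1/2$. The iterates are

$$a_1=(1,0,0)^\top,\qquad a_2=\tfrac18(9,1,0)^\top,\qquad a_3=\tfrac1{256}(294,29,-9)^\top,$$

with $b_1=\tfrac12$, $b_2=\tfrac34$, and $b_3=\tfrac{401}{512}$. Hence

$$M_2=\tfrac3{32}\,(1,\ 0),\qquad M_3=\tfrac{401}{512}\cdot\tfrac1{256}\,(29,\ -9),$$

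in agreement with (6).

### A.2 Arbitrary Feature Spectra

*Proof of Corollary 1.* The $s$ nonzero vectors $P_\lambda v$ are orthogonal. Their span $\mathcal K$ has dimension $s$, contains $v$, and is invariant under $\mathcal H$. By (2), every $a_t$ lies in $\mathcal K$. The kernel of $N^\top$ is $\operatorname{span}\{v\}$, so $N^\top\mathcal K$ has dimension $s-1$. This proves the upper bound, and shows that all hidden maps vanish when $s=1$.

Lagrange interpolation at the $s$ active eigenvalues expresses each nonzero $P_\lambda v$ as a combination of $v,\mathcal Hv,\dots,\mathcal H^{s-1}v$. These $s$ vectors therefore form a basis of $\mathcal K$. Apply Definition 1 to coordinates in this basis. Since $\mathcal H$ sends each basis vector except the last to the next one, (4) holds with $s$ in place of $d$.

For $t\ge1$, the polynomial $b_t/\eta=\sum_{j<t}a_j^\top g_j$ has constant term $t\delta v^\top\mathcal Hv>0$, and $b_1=\eta\delta v^\top\mathcal Hv$. For all but finitely many $\eta>0$, we thus have $b_1\ne\delta$ and $b_1,\dots,b_s\ne0$. Now $a_1=v$ ends at $1$. If $a_t$ ends at $t<s$, so does $\delta v-b_ta_t$, and then $g_t$ and $a_{t+1}$ end at $t+1$. Hence $v,a_2,\dots,a_s$ is a basis of $\mathcal K$. Applying $N^\top$ and the nonzero factors $b_t$ shows that $M_2,\dots,M_s$ are independent. □

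### A.3 Momentum, Weight Decay, and Coordinatewise Scaling

*Proof of Proposition 1.* We have $-\nabla\mathcal L(\theta_j)=(b_jg_j,\ a_j^\top g_j)$ with $g_j=\mathcal H(e_1-b_ja_j)$. Put $\rho=1-\eta\omega$. The iterates of (5) are continuous in $\eta$. At $\eta=0$ they stay at $(e_1,0)$, where $a_j^\top g_j=1/n$. For all sufficiently small $\eta>0$, it follows that

$$0<\rho\le1,\qquad b_1<1,\qquad a_j^\top g_j>0\quad(0\le j<d).$$

For $t<d$, the update makes $b_{t+1}$ equal to $\rho b_t$ plus a positive number. Hence $b_1,\dots,b_d>0$.

Let $D_t'$ be the block of $D_t$ acting on $a$. Since $b_0=0$, we have $a_1=\rho e_1$ and

$$a_{t+1}=\rho a_t+\eta D_t'\sum_{j=1}^t\beta^{t-j}b_jg_j\qquad(t\ge1).$$

Let $1\le t<d$, and suppose that $a_j$ ends at $j$ for all $1\le j\le t$. Then $e_1-b_ja_j$ ends at $j$, because $\rho b_1<1$ when $j=1$ and $b_j\ne0$ otherwise. By (4), $b_jg_j$ ends at $j+1$. Only the term $j=t$ reaches coordinate $t+1$, and its coefficient is one, so the sum ends at $t+1$. Multiplying by $\eta D_t'$ and adding $\rho a_t$ preserve this property.

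By induction, $a_t$ ends at $t$ for $1\le t\le d$. The stack of $M_2,\dots,M_d$ is again lower triangular with nonzero diagonal, which gives (3). □
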